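# Coverability: Realizability Lower Bounds up to an Arbitrarily Small Rate of Nondeterminism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study synthesis between two ω-regular bounds: every computation of the system must be correct, and every required behavior must be matched by some computation. Chatterjee and Piterman introduced a special case as coverability with Büchi realizability and gave a sufficient condition for it. We give an algorithm for all ω-regular bounds that is complete up to an arbitrarily small rate of nondeterminism. Given $m$, it either establishes that no deterministic system, even one with infinite memory, meets the two bounds, or constructs a finite-state system that meets both exactly and makes one binary nondeterministic choice every $m$ steps. The size of the system and the running time are elementary. Consequently, it is decidable whether some rate of nondeterminism suffices, and if so, the infimum of the sufficient rates is computable to any precision. Whether this infimum is zero is undecidable. The proof replaces integer weights by fractional ones, which we obtain from the minimax theorem and factorization forests and round by random coding.

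## 1 Introduction

*Realizability and coverability.* A specification bounds a reactive system from above: it says which computations are allowed [PR89]. A synthesized system may meet this bound by doing very little. Chatterjee and Piterman [CP18] therefore proposed *coverability*, which also bounds the system from below by requiring every word of a given language to be its output on some input. When there is no specification, they characterized coverability by integer weights on an automaton for the language. For deterministic Büchi specifications they gave a condition that is sufficient but not necessary. They asked whether finite memory suffices, whether the memory can be bounded, and whether richer specifications can be handled.

We consider the general form of their problem. Given ω-regular conditions $B$ and $R$, find a system $f$, with output $\hat f(x)$ on input $x$, such that

$$\forall x.\ B(x,\hat f(x)) \qquad\text{and}\qquad \forall y\ \exists x.\ R(y,x,\hat f(x)).$$

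Here $y$ names a required behavior, and $R$ says which computations match it.

*Motivating example.* A specification $a\to g$, with an assumption $a$ and a guarantee $g$, can sometimes be realized by driving the environment to violate $a$. Let $L$ be an ω-regular set of outputs that the designer wants to be possible. Let $R$ say that if $y\in L$, then the output is $y$ and the computation satisfies $a$. A solution then exhibits every word of $L$ in a computation where the environment meets its assumption, including any fairness constraints.

*Coverability vs games.* The problem is a game of three players, who choose $f$, $y$ and $x$. The system does not see $y$, and $y$ is chosen without seeing $x$. Multi-player games with partial information are undecidable in general [PR79]. Here the difficulty is that the required behaviors compete for inputs. An input spent on one behavior may be unavailable for another, so one has to count the inputs that remain. These counts have no evident bound, and they interact with liveness.

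*Our results.* We allow the system to read a few *choice bits*, which $B$ and $R$ do not see. The upper bound must hold for all values of these bits, and a matching computation may choose them. One bit every $m$ steps doubles the branching of the computation tree on every $m$-th level and changes nothing else. Both bounds must still hold exactly. We prove the following for all ω-regular $B$ and $R$.

1. If there is a deterministic solution, with any amount of memory, then for every $m$ there is a finite-state solution that uses one choice bit every $m$ steps. Its size is at most triply exponential when the bounds are given by deterministic parity automata (Theorem 2).
2. An algorithm of elementary complexity either finds such a solution or establishes that there is no deterministic one (Corollary 1).
3. Call the infimum of the sufficient numbers of choice bits per step the *critical rate*. It is decidable whether the critical rate is finite, and a finite critical rate is computable to any precision. Solvability can be decided at every rational rate other than the critical one (Corollary 2).
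4. It is undecidable whether the critical rate is zero, already for covering all output words under a deterministic Büchi specification (Theorem 3).

Thus all three questions of [CP18] have positive answers once an arbitrarily small rate of nondeterminism is allowed. Our algorithm does not decide solvability at the critical rate itself. In particular, when that rate is zero, it does not tell whether a fully deterministic solution exists.

*Related work.* Chatterjee and Doyen [CD14] study three-player games with the same quantifier pattern. They decide parity objectives when the first player is less informed than the second, and safety and reachability objectives when the first player has perfect information. Neither case includes our general problem. Coverage games [KS26] distribute finitely many objectives among finitely many agents, whereas we must cover infinitely many behaviors. Measuring nondeterminism by the bits guessed along a run is classical [GKW90].

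The result closest in spirit is the approximate comparison of distance automata by Colcombet and Daviaud [CD16]. From it we take the idea of using factorization forests while tolerating a loss proportional to the length of the word. There the weights are given. Here they count the nodes of an unknown tree, which we have to construct. For liveness we adapt the stabilization method of Leung and Simon [Leu91, Sim94], with nested counters as in [Kir05]. Our rounding step is a form of random trellis coding [VO74].

## 2 Background

**Automata.** A *deterministic parity word automaton* (DPW) has a total transition function and a nonnegative priority on each transition. It accepts an infinite word if the largest priority seen infinitely often is even. DPWs recognize all ω-regular languages, and deterministic Büchi automata (DBW) are a special case. We identify a tuple of words of equal length with a word of tuples.

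**Systems and Realizability.** Let $\Upsilon$ and $\Sigma$ be finite input and output alphabets. A *system* is a function $f:\Upsilon^+\to\Sigma$. Its output on a finite or infinite word $x=x_1x_2\cdots$ is $\hat f(x)=f(x_1)f(x_1x_2)\cdots$, and $(x,\hat f(x))$ is a *computation*. For finite $x$, the *residual* $f_x$ is the system $x'\mapsto f(xx')$. A *strategy of depth $\ell$* is a system restricted to words of length at most $\ell$.

A system *realizes* a DPW $B$ over $\Upsilon\times\Sigma$ from a state $s$ if $B$, started in $s$, accepts all its infinite computations. Let $W$ be the set of states from which $B$ can be realized. One memoryless strategy, which looks only at the current state and input, realizes $B$ from every state of $W$ [EJ91].

**Factorization Forests.** An element $e$ of a monoid is *idempotent* if $ee=e$. In a monoid with $\mu$ elements, every element has an idempotent power with exponent between $1$ and $\mu$.

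**Theorem 1.** [Sim90] *Let $\varphi$ be a morphism from words to a monoid with $\mu$ elements. Every nonempty word is the sequence of leaves of an ordered tree of height at most $9\mu$ with the following property. Every inner node has at least two children, and if it has more than two, then $\varphi$ maps the words below its children to one and the same idempotent.*

## 3 Covering with Choice Bits

An *instance* consists of a DPW $B$ over $\Upsilon\times\Sigma$ and a DPW $R$ over $\Gamma\times\Upsilon\times\Sigma$, where $\Gamma$ is a third finite alphabet. Its *size* $N\ge2$ bounds the numbers of states, the alphabet sizes and the priorities.

**Definition 1.** Solution with Choice Bits. *A system of rate $r\ge0$ and credit $c\in\mathbb N$ reads $c$ bits before the first step, and $\lfloor rt\rfloor-\lfloor r(t-1)\rfloor$ further bits together with the $t$-th input. Each output is a function of the inputs and bits read so far. Write $\hat f(x,\beta)$ for its output on inputs $x$ and bits $\beta$. The system is a solution if*

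- *$B$ accepts $(x,\hat f(x,\beta))$ for all $x\in\Upsilon^\omega$ and all $\beta$, and*
- *for every $y\in\Gamma^\omega$ there are $x$ and $\beta$ such that $R$ accepts $(y,x,\hat f(x,\beta))$.*

The credit is $0$ unless we mention it, so a solution of rate $0$ is an ordinary deterministic system. A system of rational rate is *finite-state* if a finite transducer computes it. The credit bits, if any, select the initial state. A solution of rate $r$ gives one of every larger rate, since bits can be stored until they are due.

The problem of [CP18] is a special case at rate $0$. Given a prefix-closed regular language $L$ to be covered, take $\Gamma=\Sigma$ and let $R$ say that every prefix of $y$ that belongs to $L$ is a prefix of the output. By König's lemma, the lower bound holds iff every word of $L$ is an output. To model their fixed root direction, let $R$ require that first input, and let $B$ accept all computations with another first input.

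**Definition 2.** Critical Rate. *The critical rate $\rho$ is the infimum of the rates of solutions. The asymptotic critical rate $\rho_\infty\le\rho$ is the infimum of the rates of solutions with arbitrary credit. Both are $\infty$ if there is no solution.*

For example, suppose that there are two inputs and three outputs, that everything is allowed, and that every output word is required. The first step needs a choice bit, and $\rho=1$. With credit $c$ we need $2^{t+c+\lfloor rt\rfloor}\ge3^t$ for all $t$. If $r>\log_2(3/2)$ and $c$ is large, it suffices to divide the nodes with each output history evenly among the three letters. So $\rho_\infty=\log_2(3/2)$.

Counting is not the only obstacle. Let $B$ demand infinitely many outputs $b$, and require all words of $a^*b^\omega$. Every required word is allowed. Yet by König's lemma a system that produces them all also produces $a^\omega$, so $\rho=\infty$.

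**Theorem 2.** *There is a computable bound $C=2^{N^{O(1)}}$ such that the following hold for every instance of size $N$ and every integer $m\ge1$.*

1. *If there is a solution of rate $0$, then there is a finite-state solution of rate $1/m$ with at most $2^{(2m)^C}$ states.*
2. *If there is a solution of rate $0$ with some credit, then there is a finite-state solution of rate $1/m$ with credit at most $(2m)^C$ and at most $2^{(2m)^C}$ states.*

**Corollary 1.** *There is an algorithm of elementary complexity that, given an instance, a rational $r\ge0$ and an integer $m\ge1$, either returns a finite-state solution of rate $r+1/m$ or correctly reports that there is no solution of rate $r$. For $r=0$ it runs in triply exponential space. The same holds if arbitrary credit is allowed in both alternatives.*

**Corollary 2.** *It is decidable whether $\rho$ is finite, and if it is, $\rho$ can be computed to any given precision. Every rational $r>\rho$ admits a finite-state solution. Under the promise that a rational $r$ differs from $\rho$, it is decidable whether there is a solution of rate $r$. The same statements hold for $\rho_\infty$ and solutions with credit.*

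Sections 4 and 5 prove the theorem. Appendix A derives the corollaries.

## 4 Fractional Weights

Fix $m$ and an instance whose $B$ is realizable. The weights of [CP18] count the tree nodes assigned to a required word. We use the expected number of such nodes in a randomly chosen tree. Our aim is a single distribution on trees in which every option that a solution really needs has a weight that is not too small.

### 4.1 Forceable Types

Let $\mathcal A$ be the product of $B$ and $R$, restricted to the states whose $B$-component is in $W$. It is a deterministic automaton over $\Gamma\times\Upsilon\times\Sigma$ with a partial transition function. Each transition has a $B$-priority and an $R$-priority.

The *summary* of a finite path is the triple $(p,\kappa,p')$, where $p$ and $p'$ are its endpoints and $\kappa$ is the pair of its largest $B$-priority and largest $R$-priority. The empty path has $\kappa=(0,0)$. Let $\Theta$ be the set of all triples of this form. Summaries with matching endpoints are multiplied by

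$$(p,\kappa,p')\,(p',\kappa',p'')=(p,\max(\kappa,\kappa'),p''),$$

with the maximum taken componentwise.

A *type* is a subset of $\Theta$. Under elementwise multiplication the types form a monoid $M$ of size $\mu=2^{|\Theta|}$. For $y\in\Gamma^*$, let $\varphi(y)$ be the set of summaries of the paths whose $\Gamma$-component is $y$. Then $\varphi$ is a morphism. We put $H=9\mu$.

A *token* is a pair $(f,p)$, where $p$ is a state of $\mathcal A$ and $f$ is a system without choice bits that realizes $B$ from the $B$-component of $p$. For $y$ and $x$ of equal length, the path from $p$ that reads $(y,x,\hat f(x))$ exists in $\mathcal A$, because $f$ never leaves $W$. We call it a *lineage* of the token over $y$. A finite lineage that reaches $p'$ *ends in* the token $(f_x,p')$.

**Definition 3.** Forceable Type. *A word $y\in\Gamma^+$ forces a type $T$ from a set $F$ of tokens if every lineage from $F$ over $y$ has its summary in $T$. The type $T$ is forceable if it can be forced from every finite set of tokens.*

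The forcing word may depend on $F$ and may be arbitrarily long. Intuitively, any solution can be confronted with a requirement that leaves it only the options in $T$.

The type $\varphi(y)$ is forceable for every nonempty $y$, and supersets of forceable types are forceable. Products of forceable types are forceable too: force the first factor, and then force the second from the tokens in which the lineages end. In the same way, an infinite sequence of forceable types can be forced in turn.

### 4.2 Weights for Idempotent Words

Let $g$ be a strategy of depth $\ell$, let $y\in\Gamma^\ell$ and let $\theta\in\Theta$. Write $\mathrm{cnt}(g,y,\theta)$ for the number of $x\in\Upsilon^\ell$ such that $(y,x,\hat g(x))$ labels a path with summary $\theta$. A probability distribution $\pi$ on strategies of depth $\ell$ defines the *weight*

$$w_\pi(y,\theta)=\mathbb E_{g\sim\pi}\,\mathrm{cnt}(g,y,\theta).$$

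A positive weight implies $\theta\in\varphi(y)$. Put $\alpha=1/(|\Theta|\mu^2)$. This threshold does not depend on $\ell$.

**Lemma 1.** *For every $\ell\ge1$ there is a distribution $\pi_\ell$ on strategies of depth $\ell$ with the following property. If $v\in\Gamma^\ell$ has an idempotent type $e=\varphi(v)$, and $Z(v)=\{\theta: w_{\pi_\ell}(v,\theta)\ge\alpha\}$, then $e\,Z(v)\,e$ is forceable.*

*Proof.* For an idempotent $e$, let $V_e$ be the set of words of length $\ell$ and type $e$. Call $(e,Z)$ *bad* if $V_e\ne\emptyset$, $Z\subseteq e$, and $eZe$ is not forceable. We claim that every bad pair has a distribution $\pi_{e,Z}$ such that

$$\sum_{\theta\in e\setminus Z}w_{\pi_{e,Z}}(v,\theta)\ge1\qquad\text{for all }v\in V_e. \tag{1}$$

Suppose not. By the minimax theorem for finite matrix games, there is a distribution $\nu$ on $V_e$ such that every strategy $g$ of depth $\ell$ satisfies

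$$\mathbb E_{v\sim\nu}\sum_{\theta\in e\setminus Z}\mathrm{cnt}(g,v,\theta)<1. \tag{2}$$

Let $F$ be a finite set of tokens. Choose any $v_0\in V_e$, and let $F_0$ be the set of tokens in which the lineages from $F$ over $v_0$ end. Given a nonempty $F_i$, sum (2) over its tokens, with their systems restricted to depth $\ell$. This shows that for some $v_{i+1}\in V_e$, fewer than $|F_i|$ lineages from $F_i$ over $v_{i+1}$ have a summary in $e\setminus Z$. Let $F_{i+1}$ be the set of tokens in which these lineages end. The sizes decrease strictly, so some $F_t$ is empty.

Consider a lineage from $F$ over $v_0v_1\cdots v_tv_0$. Its summary over each of these factors lies in $e$. Its summary over one of $v_1,\dots,v_t$ lies in $Z$, since otherwise it would pass through $F_t$. As $e$ is idempotent, its whole summary lies in $eZe$. So $eZe$ is forceable, a contradiction. This proves the claim.

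Let $\pi_\ell$ be the average of the at most $\mu^2$ distributions $\pi_{e,Z}$, or any distribution if there are no bad pairs. Let $v\in V_e$, and note that $Z(v)\subseteq e$. If $(e,Z(v))$ were bad, then (1) would give some $\theta\in e\setminus Z(v)$ with $w_{\pi_\ell}(v,\theta)\ge\alpha$. This contradicts the definition of $Z(v)$. ∎

### 4.3 Weights for All Words

To use Lemma 1 inside a longer word, we need a factor of type $e$ on each side of $v$. Almost all of a long word consists of boundedly many factors flanked in this way.

**Lemma 2.** *For every $k\ge1$, every $y\in\Gamma^+$ can be written as*

$$y=u_0\,(s_1v_1t_1)\,u_1\cdots(s_qv_qt_q)\,u_q$$

*where $q\le(2k)^H$, the words $s_i,v_i,t_i$ are nonempty and have a common idempotent type $e_i$, and at most $H|y|/k+(2k)^H$ letters lie outside $v_1,\dots,v_q$.*

*Proof.* Take the tree of Theorem 1. We prove the statement, with $h$ in place of $H$, for the word below a node of height at most $h$. For a leaf take $q=0$. If the node has at most $2k$ children, concatenate their factorizations.

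Otherwise its children have a common idempotent type. Let $s$ be the shortest of the first $k$ children, $t$ the shortest of the last $k$, and $v$ the concatenation of the children strictly between these two. Then $v$ is nonempty and has the same type, and $|s|+|t|\le|y|/k$. Apply the induction hypothesis to the at most $2k-2$ children outside $svt$. We get at most $1+(2k-2)(2k)^{h-1}\le(2k)^h$ triples. The number of letters outside their middle words is at most $|y|/k+(h-1)|y|/k+(2k)^h$. ∎

Put $k=4mH|\Sigma|$ and $\Lambda=(2k)^H$. Choose a multiple $n$ of $m$ such that, with $d=n(\lceil\log_2|\Upsilon|\rceil+1)$,

$$\big((n+1)^2|\Sigma|/\alpha\big)^\Lambda\le2^{n/(4m)}
\qquad\text{and}\qquad
|\Gamma|^n\,|\Theta|\,2^d<\exp\big(2^{n/(2m)-1}\big). \tag{3}$$

Since $\Lambda\ge m$ and $\Lambda\ge\mu$, some $n$ polynomial in $\Lambda$ and $N$ satisfies both inequalities. A *block* is a word of length $n$.

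**Lemma 3.** *There is a distribution $\pi$ on strategies of depth $n$ such that for every $y\in\Gamma^n$ the type*

$$T(y)=\{\theta: w_\pi(y,\theta)\ge2^{-n/(2m)}\}$$

*is forceable.*

*Proof.* A *pattern* is a set of at most $\Lambda$ disjoint nonempty intervals in $\{1,\dots,n\}$. There are at most $(n+1)^{2\Lambda}$ patterns. To draw a strategy from $\pi$, first draw a pattern uniformly. On each of its intervals, of length $\ell$ say, play a strategy drawn from $\pi_\ell$, which sees only the inputs of that interval. At every other position, output a uniformly drawn letter regardless of the inputs. All these draws are independent.

Factor $y$ by Lemma 2 and consider

$$T=\varphi(u_0)\,\big(e_1Z(v_1)e_1\big)\,\varphi(u_1)\cdots\big(e_qZ(v_q)e_q\big)\,\varphi(u_q).$$

After omitting the factors with empty $u_i$, this is a nonempty product of forceable types by Lemma 1. It therefore suffices to show that $T\subseteq T(y)$. Regrouping gives

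$$T=\varphi(u_0s_1)\,Z(v_1)\,\varphi(t_1u_1s_2)\cdots Z(v_q)\,\varphi(t_qu_q),$$

or $T=\varphi(y)$ if $q=0$.

Factor a given $\theta\in T$ accordingly, and condition on the pattern being the set of intervals occupied by the $v_i$. The strategy is then a concatenation of independent pieces. The count for $\theta$ is at least the product of the counts for its factors, so the same holds for the expectations.

On each $v_i$ the expected count is at least $\alpha$. On a remaining piece of length $\ell$, some path has the desired summary, and its output word is drawn with probability $|\Sigma|^{-\ell}$. Hence

$$w_\pi(y,\theta)\ \ge\ (n+1)^{-2\Lambda}\,\alpha^\Lambda\,|\Sigma|^{-\Lambda}\,|\Sigma|^{-Hn/k}\ \ge\ 2^{-n/(4m)}\,2^{-n/(4m)},$$

by (3) and the choice of $k$. ∎

## 5 Coverability with Parity Realizability

We now turn the weights into a finite machine and make that machine respect the parity conditions.

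### 5.1 Rounding the Weights

A block comes with $n/m$ choice bits, which more than compensate for the factor $2^{-n/(2m)}$ in Lemma 3. Let $J=\{0,1\}^d$ be a set of memory values.

**Lemma 4.** *There are strategies $g_j$ of depth $n$, for $j\in J$, and an update function $\eta:J\times\Upsilon^n\times\{0,1\}^{n/m}\to J$ with the following property. For all $y\in\Gamma^n$, $\theta\in T(y)$ and $j'\in J$, there are $j$, $x$ and $\beta$ such that $(y,x,\hat g_j(x))$ labels a path with summary $\theta$ and $\eta(j,x,\beta)=j'$.*

*Proof.* Draw the $g_j$ from $\pi$ and the values of $\eta$ uniformly from $J$, all independently. Fix $y$, $\theta$ and $j'$, and put

$$\xi_j=\mathrm{cnt}(g_j,y,\theta)\,2^{n/m}/|J|.$$

The choice of $d$ gives $\xi_j\le1$. Given $g_j$, the probability that no pair $(x,\beta)$ works for $j$ is at most $\exp(-\xi_j)\le1-\xi_j/2$. Moreover, $\mathbb E\,\xi_j\ge2^{n/(2m)}/|J|$. By independence, the probability that no $j$ works is at most

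$$\big(1-2^{n/(2m)-1}/|J|\big)^{|J|}\le\exp\big(-2^{n/(2m)-1}\big).$$

By (3), the sum of these probabilities over all $(y,\theta,j')$ is less than $1$. ∎

The lemma prescribes the memory value at the *end* of the block. This is the direction we need: a matching input is chosen with all of $y$ known, so it can be constructed backwards.

### 5.2 Bounding the Odd Priorities

For an idempotent type $e$, let $\mathrm{Ev}(e)$ be the set of loops $(z,\kappa,z)\in e$ whose $B$-priority is even. Put $e^\sharp=e\,\mathrm{Ev}(e)\,e$.

**Lemma 5.** *If $e$ is idempotent and forceable, then $e^\sharp$ is forceable.*

*Proof.* Starting from a finite set $F$ of tokens, force $e$ infinitely many times, by words $y_1,y_2,\dots$. Call a lineage over $y_1\cdots y_t$ *open* if there are no $1\le i<j\le t$ such that its summary over $y_{i+1}\cdots y_j$ is in $\mathrm{Ev}(e)$.

Suppose that there are open lineages for all $t$. By König's lemma, some infinite lineage is open at every $t$. Its largest recurring $B$-priority is even, by the definition of a token. Some state occurs on it at infinitely many boundaries between the $y_i$. Two such occurrences that are late enough and far enough apart enclose a loop with exactly that $B$-priority. Its summary lies in a power of $e$, hence in $e$, and so in $\mathrm{Ev}(e)$. This is a contradiction.

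So for some $t$ no lineage is open, and $y_1\cdots y_{t+1}$ forces $e^\sharp$ from $F$. ∎

A *chain* for a sequence of types $T_1,T_2,\dots$ is a sequence of summaries $\theta_i\in T_i$ with matching endpoints. It is *$K$-bounded* if, in every finite contiguous part whose largest $B$-priority is odd, at most $K$ summaries have that priority. In an infinite $K$-bounded chain, the largest recurring $B$-priority is even. We use two rules.

- **(R1)** The concatenation of a $K_1$-bounded and a $K_2$-bounded chain is $(K_1+K_2)$-bounded.
- **(R2)** Suppose that a finite or infinite chain consists of $K$-bounded pieces, and that all pieces except the first and the last, if there is a last, have the same largest $B$-priority, which is even. Then the chain is $2K$-bounded.

The first rule is immediate. For the second, take a part whose largest priority is odd. If it contains a whole inner piece, this odd priority can occur only in the first and last pieces. Otherwise the part meets at most two pieces.

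From now on, $K=2^{\mu(H+2)}$.

**Lemma 6.** *For every nonempty finite sequence of forceable types there is a forceable type $U$ such that every summary in $U$ is the product of a $K$-bounded chain for the sequence.*

Appendix B proves this from Lemma 5 by a stabilization argument.

### 5.3 Proof of Theorem 2

We first prove part 1. Let $f$ be a solution of rate $0$, and put $K^*=2(\mu+1)K$.

*The system.* During the first $dm$ steps the new system behaves like $f$ and stores its $d$ choice bits. They form a memory value $j_1\in J$. It then works in blocks. In block $i$ it plays $g_{j_i}$, reads inputs $x_i$ and bits $\beta_i$, and sets $j_{i+1}=\eta(j_i,x_i,\beta_i)$.

The blocks are supervised by a guard, in the manner of a shield [BKKW15]. The guard tracks the state of $B$ and intervenes in two cases:

- the output about to be produced would take $B$ out of $W$;
- at the end of a block, the sequence of largest $B$-priorities of the blocks so far is not $K^*$-bounded.

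In either case the system switches permanently to the memoryless strategy for $B$. The second test needs one counter for each odd priority. It counts the blocks with that largest priority since the last block with a larger one.

*The upper bound.* If the guard intervenes, it does so in a state of $W$, and the computation is accepted by $B$. If it never intervenes, the priorities of the blocks form an infinite $K^*$-bounded sequence, and the computation is again accepted.

*The lower bound.* Let $y=y_0y_1y_2\cdots\in\Gamma^\omega$, where $|y_0|=dm$ and the other $y_i$ are blocks. We look for a $K^*$-bounded chain for $T(y_1),T(y_2),\dots$ that satisfies the parity condition of $R$.

For $0\le i<i'$, let $U(i,i')$ be the type that Lemma 6 gives for $T(y_{i+1}),\dots,T(y_{i'})$. By Ramsey's theorem there are $0<i_1<i_2<\cdots$ such that all $U(i_s,i_{s+1})$ are equal to one type $U$. Let $e=U^h$ be idempotent, with $1\le h\le\mu$, and put $U_0=U(0,i_1)$.

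Cut the sequence of blocks after positions $i_1,i_{1+h},i_{1+2h},\dots$ into segments $Y_0,Y_1,\dots$. The types $U_0$ and $e$ are forceable. Every summary in $U_0$ is the product of a $K$-bounded chain over $Y_0$. By (R1), every summary in $e$ is the product of a $\mu K$-bounded chain over $Y_s$, for each $s\ge1$.

Let $p_0$ be the initial state of $\mathcal A$, and let $F$ be the set of tokens in which the lineages of $(f,p_0)$ over $y_0$ end. From $F$, force $U_0,e,e,\dots$ in turn. This produces an infinite word $y'$. Since $f$ is a solution, some lineage of $(f,p_0)$ over $y_0y'$ satisfies the parity condition of $R$. It also satisfies that of $B$. Let $x_0$ be its first $dm$ inputs and $p$ its state after them. Let $\kappa$ be the pair of its largest recurring priorities, both of which are even.

Some state $z$ occurs on this lineage at infinitely many boundaries between the forcing words. Take two such occurrences that are late enough and far enough apart. As $e$ is idempotent, they give

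$$(p,\kappa_0,z)\in U_0e\ \text{ for some }\kappa_0,\qquad\text{and}\qquad(z,\kappa,z)\in e.$$

We now return to the original word $y$. Expand $(p,\kappa_0,z)$ into a $(\mu+1)K$-bounded chain over $Y_0Y_1$. Expand $(z,\kappa,z)$ into a $\mu K$-bounded chain over each of $Y_2,Y_3,\dots$. Together these form a chain $\theta_1\theta_2\cdots$ that starts in $p$ and has $\theta_i\in T(y_i)$. It is $K^*$-bounded by (R2), and its largest recurring priorities are $\kappa$.

For any $t$, start from an arbitrary $j_{t+1}$ and apply Lemma 4 to the blocks $t,t-1,\dots,1$. This gives triples $(j_i,x_i,\beta_i)$ for $i\le t$ such that $j_{i+1}=\eta(j_i,x_i,\beta_i)$ and $(y_i,x_i,\hat g_{j_i}(x_i))$ labels a path with summary $\theta_i$. By König's lemma there is an infinite sequence of such triples.

Give the system the inputs $x_0x_1x_2\cdots$ and the bits $j_1\beta_1\beta_2\cdots$. As $\mathcal A$ is deterministic, its run reaches $p$ and then follows these paths. The run stays in $W$ and the chain is $K^*$-bounded, so the guard never intervenes. The largest recurring $R$-priority is even. Hence this computation matches $y$.

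*The size.* In the initial phase the system stores at most $dm$ inputs and $d$ bits. Later it stores a memory value, the inputs and bits of the current block, the largest priority in that block, a state of $B$, and the counters. The logarithm of the number of states is therefore polynomial in $n$, $\mu$ and $N$, and hence in $\Lambda$ and $N$. Since $\mu=2^{N^{O(1)}}$ and $\Lambda=(8mH|\Sigma|)^H$, this logarithm and $d$ are at most $(2m)^C$ for a suitable $C=2^{N^{O(1)}}$.

*Part 2.* A solution of rate $0$ with credit is a finite family of systems that all realize $B$ and together match every $y$. Omit the initial phase and read $j_1$ as $d$ bits of credit. In the proof of the lower bound, let $y_0$ and $x_0$ be empty, and let $F$ consist of the tokens $(f,p_0)$ with $f$ in the family. Some lineage from $F$ matches $y'$, and it starts in $p=p_0$. The rest of the proof is unchanged. ∎

## 6 Coverability at the Critical Rate

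Corollary 2 approximates the critical rates. It cannot be strengthened to an exact comparison with a given rational.

**Theorem 3.** *It is undecidable whether $\rho=0$, and whether $\rho_\infty=0$. This holds even if $B$ is a DBW, the alphabets $\Upsilon=\Sigma=\Gamma$ have six letters, and $R$ says that the output equals $y$.*

The proof is in Appendix C. The inputs act as the coins of a probabilistic automaton. They can be shared evenly among all outputs, up to rounding, exactly when every word is accepted with probability at least one half.

## 7 Conclusions and Future Work

We have shown that synthesis with ω-regular upper and lower bounds can be carried out, with elementary memory, at any rational rate of nondeterminism that exceeds a sufficient rate by a given margin. The threshold between the insufficient and the sufficient rates is computable, although equality with it is undecidable.

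Several questions remain. Is the triply exponential bound of Theorem 2 necessary? Can the weights be computed symbolically for the specifications used in practice? Does the theorem extend to requirements that must be matched by several computations together, as in secrecy properties? For such requirements the matching inputs are correlated, and their expected number no longer suffices for the rounding in Lemma 4.

## A Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Whether a given finite-state system is a solution can be checked in polynomial space. The upper bound is an inclusion in a DPW. The lower bound is the universality of a nondeterministic automaton over $\Gamma$ that guesses the inputs and bits. This automaton can be converted to a Büchi automaton of polynomial size, whose universality is in PSPACE [SVW87]. For $r=0$, enumerate all systems within the bounds of Theorem 2 and check each one. If none is a solution, there is no solution of rate $0$.

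For general $r$, form a new instance with inputs $\Upsilon\times\{0,1\}^{\lceil r\rceil}$. The new $B$ ignores the added bits. The new $R$ also requires that at step $t$ all but the first $\lfloor rt\rfloor-\lfloor r(t-1)\rfloor$ of them be $0$. This condition is periodic in $t$, so the new instance has elementary size. A solution of rate $r$ of the old instance gives one of rate $0$ of the new instance.

Conversely, take a finite-state solution of rate $1/m$ of the new instance and fix the unused bits to $0$. This solves the old instance, reading $\lfloor rt\rfloor+\lfloor t/m\rfloor$ bits in the first $t$ steps. The number $\lfloor(r+1/m)t\rfloor$ exceeds this by $0$ or $1$. A cyclic counter and a one-bit buffer therefore give a finite-state solution of rate $r+1/m$. Both translations preserve the credit. ∎

*Proof of Corollary 2.* Let $\lambda=\lceil\log_2|\Sigma|\rceil$. Suppose that there is a solution of some rate and credit, and let $P$ be the set of its finite computations. By König's lemma, every infinite word whose prefixes are all in $P$ is one of its computations. Consider the system of rate $\lambda$ that reads its bits as a suggested output. It follows the suggestion if the computation stays in $P$, and otherwise picks an output that keeps it in $P$. It has the same computations, so it is a solution. Thus either $\rho_\infty=\rho=\infty$, or there is a solution of rate $\lambda$. One call of Corollary 1 with $r=\lambda$ distinguishes these cases.

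In the finite case, call the algorithm for $r=0,1/m,2/m,\dots,\lambda$, and let $r$ be the first value for which it returns a solution. Then $r-1/m\le\rho\le r+1/m$. Given a rational $r>\rho$, choose $m$ with $r-1/m>\rho$. The call for $r-1/m$ must then return a finite-state solution of rate $r$. Finally, if $r\ne\rho$, a sufficiently precise approximation of $\rho$ determines which is larger, and hence whether rate $r$ suffices. The same arguments apply with credit. ∎

## B Proof of Lemma 6

The argument follows the bounded-height decompositions of [Sim94, FGO12].

*Proof.* A *♯-tree* for a sequence of types is an ordered tree whose leaves are labeled by the sequence and whose inner nodes are of two kinds. A node with two children is labeled by the product of their labels. A node with three or more children, all labeled by the same idempotent $e$, is labeled by $e^\sharp$. If the leaves are forceable, then so are all labels, by Lemma 5.

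Every summary in the label of a node of height $h$ is the product of a $2^h$-bounded chain for the leaves below it. This is clear for leaves, and follows from (R1) for binary nodes. At any other node, write the summary as $\theta\theta'\theta''$ with $\theta,\theta''\in e$ and $\theta'\in\mathrm{Ev}(e)$. Expand $\theta$ below the first child, $\theta''$ below the last, and $\theta'$ below each of the others. Since $\theta'\theta'=\theta'$, the product is correct, and (R2) gives the bound.

It remains to find a ♯-tree of height at most $\mu(H+2)$. We first show that for idempotent $e$,

$$e\in Me^\sharp M\quad\text{implies}\quad e^\sharp=e. \tag{4}$$

We have $e^\sharp\subseteq e$ and $ee^\sharp=e^\sharp e=e^\sharp$. If $e=Xe^\sharp Y$, then $e=(eXe)\,e^\sharp\,(eYe)$ in the finite monoid $eMe$, whose identity is $e$. In a finite monoid every factor of the identity is invertible, so $(e^\sharp)^j=e$ for some $j\ge1$. Hence $e\subseteq e^\sharp e^{j-1}=e^\sharp$, which proves (4).

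Call $I\subseteq M$ an *ideal* if $MIM\subseteq I$. We show by induction on $|I|$ that every nonempty sequence over an ideal $I$ has a ♯-tree of height at most $|I|(H+2)$. For empty $I$ there is nothing to prove.

Otherwise choose $X\in I$ with $MXM$ maximal under inclusion, and put $I'=\{Y\in I:X\notin MYM\}$. This is an ideal that omits $X$. If $e\in I$ is idempotent and $e^\sharp\ne e$, then $e^\sharp\in I'$. Indeed, otherwise $MXM\subseteq Me^\sharp M\subseteq MeM$, and maximality makes these sets equal, contradicting (4).

Call a factor of the sequence *low* if it has a ♯-tree of height at most $H$ with root label in $I'$. A nonempty sequence over $I$ without low factors has a ♯-tree of height at most $H$. To see this, take the tree of Theorem 1 for the product morphism. If some node with three or more children had an idempotent $e\ne e^\sharp$, then a lowest such node would span a low factor. So this tree is already a ♯-tree.

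Given any sequence over $I$, repeatedly select a low factor that ends as early as possible. This writes the sequence as $P_1L_1\cdots P_qL_qP_{q+1}$, where the $L_i$ are low and the possibly empty $P_i$ have no low factors. If $q=0$ we are done. Otherwise each $P_iL_i$ has a ♯-tree of height at most $H+1$ with root label in $I'$. Combine these roots by the induction hypothesis, and attach $P_{q+1}$, if nonempty, with one binary node. The height is at most $|I'|(H+2)+H+2\le|I|(H+2)$. Taking $I=M$ completes the proof. ∎

## C Proof of Theorem 3

*Proof.* Consider probabilistic automata over $\{a,b\}$ with one initial state and transition probabilities in $\{0,\frac12,1\}$. Let $\mathrm{acc}(u)$ be the probability of accepting $u$. It is undecidable whether some $u$ has $\mathrm{acc}(u)>\frac12$ ([CL89]; see [Rot24, Theorem 1]). By complementing the accepting set, it is undecidable whether $\mathrm{acc}(u)\ge\frac12$ for all $u$. A similar use of such a threshold to balance outputs appears in [FKS16].

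Fix such an automaton, with state set $Q$, and view each transition as determined by a letter and one fair coin. Let $\Upsilon=\Sigma=\Gamma=\{a,b,\#\}\times\{0,1\}$. We call the two components of a letter its *symbol* and its *bit*.

The DBW $B$ starts in a waiting phase. This phase ends with the first step in which the output equals the input, and it is required to end. Afterwards $B$ simulates the probabilistic automaton from its initial state and imposes these rules:

- The output symbol equals the input symbol.
- On $a$ and $b$, the input bit serves as the coin and the output bit is free.
- On $\#$, the output bit may be $1$ only if the simulated state is accepting. The simulation then restarts.

The automaton $R$ requires the output to equal $y$.

*Suppose that $\mathrm{acc}(u)<\frac12$ for some $u$.* Consider a solution of rate $r$ and credit $c$. By König's lemma, all its waiting phases end by some step $t_0$. Fix an output prefix of length $t_0+1$ whose last symbol is $\#$. Extend it by the symbols $(u\#)^q$, with bit $1$ on each of these $\#$ and arbitrary bits elsewhere. This gives $2^{|u|q}$ required words.

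At most $6^{t_0+1}\big(2\,\mathrm{acc}(u)\,2^{|u|}\big)^q$ input words can produce one of them. Each comes with at most $2^{c+r(t_0+1+q(|u|+1))}$ values of the choice bits. Letting $q$ grow gives

$$2\,\mathrm{acc}(u)\,2^{r(|u|+1)}\ge1.$$

Hence $\rho\ge\rho_\infty>0$.

*Suppose that $\mathrm{acc}(u)\ge\frac12$ for all $u$.* We construct a solution of rate $1/m$ for an arbitrary $m$. A *node* at depth $t$ consists of $t$ inputs and the choice bits read with them. Give it mass $\delta_t=2^{-\lfloor t/m\rfloor}$. For each fixed next input, the children of a node together have the mass of that node. Choose $t_0\ge1$ with $2|Q|\sum_{t>t_0}\delta_t<1$.

For $t_0-1$ steps, apply a permutation without fixed points to the input letters. At step $t_0$, copy the input. Each output word of length $t_0$ is then produced by nodes of total mass $1$.

Continue level by level. Consider the nodes with a given output word, and let $p\in\mathbb R^Q$ list their masses by simulated state.

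- For each input symbol $a$ or $b$, divide the children in each state as evenly as possible between the two output bits. If $P$ is the transition matrix of the symbol and $t$ is the new depth, each bit receives a mass vector at least $pP-\delta_t\mathbf 1$.
- For the input symbol $\#$, give bit $1$ to as many children of nodes in accepting states as possible, but to at most half of all these children. Give bit $0$ to the rest. Each bit receives mass at least $\min(\|p\|_1,2p_{\mathrm{acc}})$, where $p_{\mathrm{acc}}$ is the mass of $p$ on accepting states.

This system realizes $B$. Let $p_u$ be the state distribution of the probabilistic automaton after the word $u$ read since the last restart. We claim that for every output word of length $t\ge t_0$ there are a number $\gamma$ and a vector $E\ge0$ such that

$$p\ge\gamma p_u-E\qquad\text{and}\qquad\gamma-2\|E\|_1\ \ge\ 1-2|Q|\sum_{t_0<s\le t}\delta_s\ >\ 0.$$

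At depth $t_0$ take $\gamma=1$ and $E=0$. On $a$ or $b$, keep $\gamma$ and replace $E$ by $EP+\delta_t\mathbf 1$. On $\#$, the assumption $\mathrm{acc}(u)\ge\frac12$ shows that each bit receives mass at least $\gamma-2\|E\|_1$, all of it in the initial state. Take this number as the new $\gamma$, with $E=0$. This proves the claim.

In particular $p\ne0$, so every finite output word is produced. By König's lemma, so is every infinite one. As $m$ was arbitrary, $\rho=\rho_\infty=0$. ∎
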